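\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\scrC}{{\mathscr C}}
\newcommand{\scrN}{{\mathscr N}}
\newcommand{\scrU}{{\mathscr U}}
\newcommand{\score}{{\dot{\ell}}}
\newcommand{\effscore}{{\tilde{\ell}}}
\newcommand{\effFI}{{\tilde{I}}}
\newcommand{\tht}{{\theta}}
\newcommand{\ep}{{\epsilon}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\He}{{\rm He}}
\newcommand{\type}{{\rm type}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\begin{document}

\title{Semiparametric posterior limits without Fisher information:\\
nonlinear regression with Gaussian errors in variables}
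\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study errors-in-variables regression with standard normal errors, an
analytic parametric regression function and an unknown smooth, positive
covariate density on $[0,1]$. Apart from one borderline case, the
growth of entire functions vanishing on the regression curve decides
whether the efficient Fisher information is non-singular or zero. It is
zero for Gompertz curves and for steep probit curves. We prove a
Bernstein-von~Mises theorem that does not need the information to be
positive. The nuisance prior is a fixed, conditioned Gaussian prior that
undersmooths the truth. If the regression function is a finite
composition of entire functions of finite order, or if the information
is non-singular, the marginal posterior is asymptotically normal in
total variation, with a covariance matrix of order $n^{-1+o(1)}$. This
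matrix is also a local asymptotic minimax bound. The posterior mean has
the optimal local rate and credible intervals have at least nominal
asymptotic coverage. Along a set of sample sizes of logarithmic density
one, the bound is attained and coverage is nominal. The main tool is a
construction of nearly unbiased estimating functions from the
Ohsawa-Takegoshi theorem.
\end{abstract}

\tableofcontents


\section{Introduction}
\label{sec:intro}

Consider an i.i.d.\ sample $W_1,W_2,\ldots$ of pairs $W=(X,Y)$ from the
errors-in-variables regression model
\begin{equation}
  \label{eq:model}
  X=Z+\varepsilon_1,\qquad Y=g_\tht(Z)+\varepsilon_2.
\end{equation}
Here $Z,\varepsilon_1,\varepsilon_2$ are independent and unobserved, the
errors are standard normal and $Z$ has an unknown density $f$ on
$[0,1]$. We put a prior on $(\tht,f)$ and ask whether the marginal
posterior for $\tht\in\RR^k$ is asymptotically normal, whether its
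credible intervals are confidence intervals, and whether they are as
short as the data allow.

Kleijn (2013) \cite{Kleijn13} lists (\ref{eq:model}) among the
semiparametric mixture models, for which Bayesian efficiency had not
been studied at the time. That paper singles out two obstacles to a
Bernstein-von~Mises theorem: smooth least-favourable submodels need not
exist, and the rate of the marginal posterior is hard to establish. A
third requirement, non-singularity of the efficient Fisher information
$\effFI$, is a hypothesis there, as it is in Bickel and Kleijn (2012)
\cite{Bickel12} and Castillo (2012) \cite{Castillo12}. We show that in
(\ref{eq:model}) this hypothesis fails for ordinary regression curves,
and that normal posterior limits and efficiency are available
nevertheless.

The precise assumptions are in subsection~\ref{sub:model}. In brief,
$\tht$ is identifiable, $g=g_{\tht_0}$ and the $\tht$-derivatives of
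$g_\tht$ at $\tht_0$ are analytic, and the latter are linearly
independent. The prior for $f$ is Gaussian, conditioned on being a
density, and the true density is positive and lies in the corresponding
reproducing kernel Hilbert space (after centring).

Theorem~\ref{thm:info} gives a criterion for $\effFI$. For meromorphic
$g$ it says that $\effFI$ is non-singular if the order of $g$ is below
two and that $\effFI=0$ if the order is above two. Within order two there
is a threshold in the steepness of the curve. The main result,
theorem~\ref{thm:main}, applies whenever $\effFI$ is non-singular and
also to every finite composition of entire functions of finite order.
It states that
\begin{equation}
  \label{eq:assert}
  \sup_B\Bigl|\,\Pi\bigl(\,(nI_n)^{1/2}(\tht-\tht_0)\in B\bigm|
    W_1,\ldots,W_n\bigr)-N_{\Delta_n,\Id}(B)\,\Bigr|\rightarrow0
\end{equation}
in probability. Here $\Delta_n$ is a normalized sum of scores and the
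$I_n$ are explicit matrices that decrease to $\effFI$, but no faster than
$\exp(-2(\log n)^\kappa)$ for some $\kappa<1$. No estimator does better
than $N_{0,(nI_n)^{-1}}$ in the local minimax sense. The posterior mean
attains this rate, and credible intervals have at least nominal
asymptotic coverage. Along sample sizes of logarithmic density one, the
posterior mean attains the bound exactly and coverage is nominal. The
prior depends neither on $n$ nor on $g$, and no condition on the
marginal rate is imposed.

For linear $g_\tht$, efficient estimation is treated in van~der~Vaart
(1996) \cite{vdVaart96a}, and Franssen, Nguyen and van~der~Vaart (2024)
\cite{Franssen24} prove a Bernstein-von~Mises theorem for species
sampling priors. Both use an explicit least-favourable submodel. For
nonlinear $g_\tht$, Taupin (2001) \cite{Taupin01} and Butucea and Taupin
(2008) \cite{Butucea08} leave the law of $\varepsilon_2$ unknown and
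obtain the rate $n^{-1/2}$ for some families and slower rates for others.
The latter paper asks whether $n^{-1/2}$ is always possible. Our lower
bound carries over to their larger model and shows that, locally
uniformly, it is not; our upper bounds use normality of $\varepsilon_2$.
Tsiatis and Ma (2004) \cite{Tsiatis04} build estimators from the
efficient score, so theorem~\ref{thm:info} delimits their method in the
present model. The link between unbiased estimation under Gaussian
measurement error and entire functions is due to Stefanski (1989)
\cite{Stefanski89}. Exactly and approximately unbiased moment conditions
in latent variable models are studied by Bonhomme (2012)
\cite{Bonhomme12} and Dhaene and Weidner (2023) \cite{Dhaene23}.

Normal limits at rates slower than $n^{-1/2}$ are known for sieve
estimators under high-level conditions (Chen and Liao (2014)
\cite{Chen14}) and for posteriors of linear functionals in the Gaussian
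sequence model (Knapik, van~der~Vaart and van~Zanten (2011)
\cite{Knapik11}). The conjugate calculation in section~\ref{sec:pan} and
the use of undersmoothing follow \cite{Knapik11}. The matrix $I_n$ is a
quadratic relative of the modulus of continuity of Donoho (1994)
\cite{Donoho94}. To bring these linear ideas to bear on
(\ref{eq:model}), one has to show that $I_n$ decays slowly enough for
the model to be linearized. That is the purpose of theorem~\ref{thm:nb},
whose proof produces an auxiliary holomorphic function from a
plurisubharmonic weight, a device that goes back to Bombieri (1970)
\cite{Bombieri70}.

Section~\ref{sec:eff} concerns the efficient information and introduces
three running examples. Section~\ref{sec:alf} constructs $I_n$.
Sections~\ref{sec:exp} and~\ref{sec:pan} analyse the posterior, and the
conclusions are collected in section~\ref{sec:main}. Two longer proofs
are deferred to section~\ref{sec:proofs}.

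\subsection*{Notation and conventions}

The true distribution is $P_0=P_{\tht_0,f_0}$, with density $p_0$, and
$\PP_n$ is the empirical measure. The norm of $L_q(P_0)$ is $\|\cdot\|_q$
and $\|\cdot\|=\|\cdot\|_2$. Stochastic order symbols refer to $P_0$. We
write $\phi$ for the standard normal density on $\RR^2$, $N_{\mu,\Sigma}$
for a normal distribution and $\He_\alpha$ for the monic Hermite
polynomials, so that $\int\He_\alpha(w')\phi(w'-w)\,dw'=w^\alpha$.
Symmetric matrices are ordered as quadratic forms and $\DD_S$ is the open
disc of radius $S$ about $0\in\CC$. Positive constants $c,C$ may depend on
the model, the prior and $P_0$, and may change from line to line.


\section{Semiparametric efficiency}
\label{sec:eff}

\subsection{Model and prior}
\label{sub:model}

The following assumptions are in force throughout.
\begin{itemize}
\item[(i)] {\em Model assumptions}\\
  The set $\Theta\subset\RR^k$ is compact and convex, with $\tht_0$ in its
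  interior. The function $g_\tht(z)$ and its first two $\tht$-derivatives
  are continuous on $\Theta\times[0,1]$, and $g_\tht\neq g_{\tht_0}$ for
  $\tht\neq\tht_0$. The functions $g=g_{\tht_0}$ and
  $\dot g=\partial_\tht g_\tht|_{\tht_0}$ are real-analytic on $[0,1]$ and
  the components of $\dot g$ are linearly independent. The density $f_0$
  is continuous and strictly positive on $[0,1]$.
\item[(ii)] {\em Prior assumptions}\\
  Under the prior, $\tht$ and $f$ are independent, and $\tht$ has a
  Lebesgue density that is continuous and positive at $\tht_0$. Let $\BB$
  be the Hilbert space of functions in the Sobolev space $W^{1,2}[0,1]$
  with integral zero. Let $\eta$ be a centred Gaussian element of $\BB$
  whose reproducing kernel Hilbert space $\HH$ is dense in $\BB$, and let
  $\Gamma$ be the law of $1+\eta$. The prior for $f$ is $\Gamma$
  conditioned on $f\geq0$. Finally, $f_0-1\in\HH$.
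\end{itemize}
The standard choice of $\eta$ is $l$ times integrated Brownian motion,
$l\geq1$, plus an independent polynomial of degree $l$ with i.i.d.\
centred normal coefficients, minus the integral of the sum. Then $\HH$
consists of the functions in $W^{l+1,2}[0,1]$ with integral zero, with an
equivalent norm \cite{vdVaart08}. We call this the {\em integrated
Brownian prior}.

\subsection{The efficient Fisher information}

Put $\gamma_\tht(z)=(z,g_\tht(z))$ and $\gamma=\gamma_{\tht_0}$. With
$w=(x,y)$, the model densities are
\begin{equation}
  \label{eq:dens}
  p_{\tht,f}(w)=\int_0^1\phi(w-\gamma_\tht(z))f(z)\,dz
  =\phi(w)\int_0^1 e^{w\cdot\gamma_\tht(z)-|\gamma_\tht(z)|^2/2}f(z)\,dz.
\end{equation}
In particular,
\begin{equation}
  \label{eq:env}
  e^{-C(1+|w|)}\leq p_0(w)/\phi(w)\leq e^{C(1+|w|)}.
\end{equation}
For integrable $b$ define
\[
  Ab(w)=\int_0^1\frac{\phi(w-\gamma(z))}{p_0(w)}\,b(z)\,dz,\qquad
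  \dot Ab(w)=\int_0^1\dot g(z)\,(y-g(z))\,
    \frac{\phi(w-\gamma(z))}{p_0(w)}\,b(z)\,dz.
\]
The operator $A:L_1[0,1]\rightarrow L_2(P_0)$ is bounded and injective.
The score for $\tht$ is $\score=\dot Af_0$. The nuisance tangent space is
the closure of $\{Ab:b\in L_2[0,1],\int b=0\}$, which equals the closure
of $A\HH$. The efficient score $\effscore$ is the projection of $\score$
on its orthogonal complement and $\effFI=P_0\effscore\effscore^T$.

For $\psi\in L_2(P_0)$, the transform
$\hat\psi(w)=\int\psi(w')\phi(w'-w)\,dw'$ is entire on $\CC^2$ and
determines $\psi$. Since
$|\phi(w'-w)|^2/\phi(w')=e^{|w|^2}\phi(w'-2\,{\rm Re}\,w)$, the
Cauchy-Schwarz inequality and (\ref{eq:env}) give
\begin{equation}
  \label{eq:growth}
  |\hat\psi(w)|\leq C\,\|\psi\|\,e^{|w|^2/2+C|w|}.
\end{equation}
Note that $\hat\psi(\gamma(z))={\rm E}[\psi(W)|Z=z]$ and, by Fubini's
theorem,
\begin{equation}
  \label{eq:dual}
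  P_0(\psi\,Ab)=\int_0^1(\hat\psi\circ\gamma)\,b,\qquad
  P_0(\psi\,\score)=\int_0^1(\partial_y\hat\psi\circ\gamma)\,\dot g\,f_0.
\end{equation}
So $\psi$ has mean zero and is orthogonal to the nuisance tangent space
if and only if $\hat\psi$ vanishes on the graph $\gamma([0,1])$.

We use hypercontractivity in the following form \cite[chapter~5]{Janson97}.
For $q\geq2$ and a polynomial $P$ of degree at most $D$,
\begin{equation}
  \label{eq:hyper}
  \|P\|_{L_q(\phi)}\leq(q-1)^{D/2}\|P\|_{L_2(\phi)},\qquad
  \|P\|_{L_q(\phi)}\leq C_q^D\|P\|_{L_1(\phi)}.
\end{equation}
With H\"older's inequality and (\ref{eq:env}) this yields, for every $q>2$,
\begin{equation}
  \label{eq:hermite}
  \|\He_\alpha\|\leq C_q\,(q-1)^{|\alpha|/2}\sqrt{\alpha!}.
\end{equation}

\begin{definition}{\it (Type of a regression curve)}\\
Let $\type(g)\in[0,\infty]$ be the infimum of all $t>0$ for which there is
an entire function $u\not\equiv0$ on $\CC^2$ that vanishes on
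$\gamma([0,1])$ and satisfies $\sup_w|u(w)|e^{-t|w|^2}<\infty$.
\end{definition}

\begin{theorem}\label{thm:info}
{\rm (Efficient information)}\\
If $\type(g)<1/2$, then $\effFI$ is non-singular. If $\type(g)>1/2$, then
$\effFI=0$. If $g$ extends to a meromorphic function on $\CC$, then
$\type(g)=0$ when its order is less than two, and $\type(g)=\infty$ when
its order is greater than two.
\end{theorem}
\begin{proof}
If a component $\psi$ of $\effscore$ is non-zero, then
$\hat\psi\not\equiv0$ vanishes on the graph, so $\type(g)\leq1/2$ by
(\ref{eq:growth}).

Conversely, let $u$ be as in the definition, with $t<1/2$. We may take $u$
real on $\RR^2$. The derivatives $\partial_y^ju$ cannot all vanish on the
graph, for then $u(z,\cdot)\equiv0$ for $z\in[0,1]$ and $u\equiv0$.
Differentiation and multiplication by polynomials increase $t$ by
arbitrarily little. So we may assume that $u\circ\gamma=0$ and
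$\partial_yu\circ\gamma\not\equiv0$. For a real polynomial $P$, Cauchy's
estimate and Stirling's formula bound the Taylor coefficients of
$P(x)u(x,y)$ by $|c_\alpha|\leq C(2t')^{|\alpha|/2}/\sqrt{\alpha!}$, with
$t'<1/2$. By (\ref{eq:hermite}) with $2t'(q-1)<1$, the series
$\psi=\sum c_\alpha\He_\alpha$ converges in $L_2(P_0)$, and $\hat\psi=Pu$.
Hence
\[
  P_0(\psi\,\effscore)=P_0(\psi\,\score)
  =\int_0^1P\,(\partial_yu\circ\gamma)\,\dot g\,f_0.
\]
If $a^T\effscore=0$, it follows that
$(\partial_yu\circ\gamma)\,a^T\dot g=0$, because $P$ is arbitrary. By
analyticity $a^T\dot g=0$, so $a=0$.

A meromorphic function of order less than two is a quotient $g_1/g_2$ of
entire functions of order less than two, and $u=g_2(x)y-g_1(x)$ shows that
$\type(g)=0$. Suppose finally that $g$ is meromorphic and non-constant and
that $u$ is as in the definition for some finite $t$. Then
$u(x,g(x))=0$ on all of $\CC$ minus the poles. For $y_0$ outside a discrete
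set, $u(\cdot,y_0)\not\equiv0$, and Jensen's formula shows that $g(x)=y_0$
has $O(r^2)$ distinct solutions in $\DD_r$. Nevanlinna's second main
theorem \cite{Hayman64}, applied to three such values, shows that $g$ has
order at most two.
\end{proof}

\subsection{Application in examples}

In the three-parameter families below, $\Theta\subset(0,\infty)^3$. The
model assumptions on $g_\tht$ are then easily checked.

\begin{example}{\it (Polynomial and logistic curves)}\\
Polynomials have order zero and $\tht_1/(1+e^{-\tht_2(z-\tht_3)})$ has
order one. So $\effFI$ is non-singular.
\end{example}

\begin{example}{\it (Gaussian peaks and probit curves)}\\
Let $g(z)=\tht_1e^{-\tht_2^2(z-\tht_3)^2/2}$ or
$g(z)=\tht_1\Phi(\tht_2(z-\tht_3))$, with $\Phi$ the standard normal
distribution function. We claim that $\type(g)=\tht_2^2/4$. The function
$e^{\tht_2^2(x-\tht_3)^2/4}(y-g(x))$ gives the upper bound. For the lower
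bound, let $u$ and $t$ be as in the definition. Choose a non-real $y_0$
that is not a critical value of $g$, with $u(\cdot,y_0)\not\equiv0$. The
quotient $u(\cdot,y_0)/(y_0-g)$ is entire, hence of finite type with
respect to order two. Its indicator satisfies $h(0)\leq t$ and
$h(\pi/2)\leq t-\tht_2^2/2$. Every such indicator has
$h(0)+h(\pi/2)\geq0$ \cite{Levin96}, so $t\geq\tht_2^2/4$. Thus $\effFI$
is non-singular for $\tht_2^2<2$ and zero for $\tht_2^2>2$.
\end{example}

\begin{example}{\it (Gompertz curves)}\\
The function $\tht_1\exp(-\tht_2e^{-\tht_3z})$ has infinite order, so
$\effFI=0$ at every parameter value.
\end{example}


\section{Approximately least-favourable submodels}
\label{sec:alf}

\subsection{An approximate no-bias condition}

If $\effFI=0$, no estimating function is both unbiased for all $f$ and
sensitive to $\tht$ at first order. We ask instead that the bias can be
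made small at little cost in variance.

\begin{definition}{\it (Approximate no-bias condition)}\\
The model satisfies the {\em approximate no-bias condition} with exponent
$\kappa\in(0,1)$ if, for all small $\delta>0$, there is a
$\psi_\delta\in L_2(P_0)^k$ with
\begin{equation}
  \label{eq:nb}
  P_0\psi_\delta\score^T=\Id,\qquad
  \sup_{z\in[0,1]}|\hat\psi_\delta(\gamma(z))|\leq\delta,\qquad
  \|\psi_\delta\|\leq\exp\bigl((\log(1/\delta))^\kappa\bigr).
\end{equation}
\end{definition}

This condition does not involve the prior.

\begin{theorem}\label{thm:nb}
{\rm (Nearly unbiased estimating functions)}\\
Suppose that $\effFI$ is non-singular, or that $g$ is a finite composition
of entire functions of finite order. Then (\ref{eq:nb}) holds for some
$\kappa<1$.
\end{theorem}
\begin{proof} See section~\ref{sec:proofs}.
\end{proof}

\subsection{Regularized information}

For $\lambda\geq1$ define the symmetric matrix $I_\lambda$ by
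\begin{equation}
  \label{eq:defI}
  a^TI_\lambda a=\min_{b\in\HH}
  \Bigl(\|a^T\score-Ab\|^2+\lambda^{-1}\|b\|_\HH^2\Bigr),\qquad a\in\RR^k.
\end{equation}
The embedding $\HH\subset\BB$ is Hilbert-Schmidt, and hence so is
$A:\HH\rightarrow L_2(P_0)$. Take an orthonormal basis $(v_j)$ of $\HH$
with $Av_j=\sigma_je_j$, where $\sigma_j>0$ and $(e_j)$ is orthonormal.
Write $\score=\effscore+\sum_ja_je_j$ with $a_j\in\RR^k$, and put
$d_j=d_j(\lambda)=1/(1+\lambda\sigma_j^2)$. The minimizer in
(\ref{eq:defI}) is $a^Th_\lambda$, where
\[
  h_\lambda=\sum_j\lambda\sigma_jd_ja_jv_j,\qquad
  s_\lambda:=\score-Ah_\lambda=\effscore+\sum_jd_ja_je_j,\qquad
  I_\lambda=\effFI+\sum_jd_ja_ja_j^T.
\]
Hence $I_\lambda\downarrow\effFI$ and, for $b\in\HH$,
\begin{equation}
  \label{eq:ident}
  I_\lambda=P_0s_\lambda\score^T
  =P_0s_\lambda s_\lambda^T
    +\lambda^{-1}\langle h_\lambda,h_\lambda^T\rangle_\HH,\qquad
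  P_0(s_\lambda Ab)=\lambda^{-1}\langle h_\lambda,b\rangle_\HH.
\end{equation}
When $I_n$ is non-singular we define
\[
  \bar s_n=I_n^{-1/2}s_n,\qquad \bar h_n=(nI_n)^{-1/2}h_n,\qquad
  \Delta_n=\sqrt n\,\PP_n\bar s_n.
\]
Then $\Delta_n$ has mean zero and covariance
$J_n=\Id-\langle\bar h_n,\bar h_n^T\rangle_\HH\leq\Id$. The role of the
approximately least-favourable submodels of \cite{Kleijn13} is played by
\begin{equation}
  \label{eq:submodel}
  \tht_{n,t}=\tht_0+(nI_n)^{-1/2}t,\qquad f_{n,t}=f_0-t^T\bar h_n,
  \qquad t\in\RR^k.
\end{equation}

\begin{lemma}\label{lem:info}
{\rm (Slow decay of information)}\\
Assume (\ref{eq:nb}). Then:
\begin{itemize}
\item[(i)] $I_n\geq e^{-2(\log n)^\kappa}\Id$ for large $n$;
\item[(ii)] $\bar h_n\rightarrow0$ weakly in $\HH^k$ and uniformly on $[0,1]$;
\item[(iii)] $J_n\rightarrow\Id$ along a set $\scrN\subset{\mathbb N}$ of
  logarithmic density one, that is,
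  $\sum_{n\leq m,\,n\notin\scrN}1/n=o(\log m)$. If $\effFI$ is
  non-singular, one can take $\scrN={\mathbb N}$.
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{eq:dual}) and (\ref{eq:nb}),
$|a|\leq\|\psi_\delta\|\,\|a^T\score-Ab\|+C\delta\|b\|_\HH$ for all $a$ and
$b$. Hence $|a|^2\leq(\|\psi_\delta\|^2+C^2n\delta^2)\,a^TI_na$, and
$\delta=n^{-1/2}$ gives {\it (i)}.

The sequence $\bar h_n$ is bounded in $\HH^k$, and
$A\bar h_n=(nI_n)^{-1/2}(\score-s_n)\rightarrow0$ by {\it (i)}. As $A$ is
injective, every weak limit point is zero. The embedding
$\HH\subset C[0,1]$ is compact, so {\it (ii)} follows.

For {\it (iii)}, put
\[
  \beta(\lambda)=-\lambda\,\frac{d}{d\lambda}\log\det I_\lambda
  =\lambda\sum_j\sigma_j^2\,d_j(\lambda)^2\,a_j^TI_\lambda^{-1}a_j,
\]
so that $\beta(n)={\rm tr}(\Id-J_n)$. For $n\leq\lambda\leq n+1$ we have
$d_j(\lambda)\geq d_j(n)/2$ and $I_\lambda^{-1}\geq I_n^{-1}$. Therefore
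\[
  \sum_{n\leq m}\frac{\beta(n)}{n}
  \leq4\int_1^{m+1}\frac{\beta(\lambda)}{\lambda}\,d\lambda
  =4\log\frac{\det I_1}{\det I_{m+1}}=O\bigl((\log m)^\kappa\bigr).
\]
For $\scrN=\{n\geq2:\beta(n)\leq(\log n)^{-(1-\kappa)/2}\}$, the sum in
{\it (iii)} is thus $O((\log m)^{(1+\kappa)/2})$. If $\effFI$ is
non-singular, then $\beta(n)\leq C\sum_jd_j(n)|a_j|^2\rightarrow0$.
\end{proof}

\subsection{Application in examples}

Theorem~\ref{thm:nb} covers all three examples. Peaks and probit curves
are entire of order two, and a Gompertz curve is a composition of two
exponentials. In the last example the form of the bound in
lemma~\ref{lem:info}{\it (i)} is correct up to the value of $\kappa$.

\begin{lemma}\label{lem:gomp}
{\rm (Gompertz curves, cont.)}\\
For the Gompertz family with an integrated Brownian prior,
$I_n\leq Ce^{-(\log n)^{1/4}}\Id$.
\end{lemma}
\begin{proof} See section~\ref{sec:proofs}.
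\end{proof}


\section{Local expansions and posterior concentration}
\label{sec:exp}

Write $\tau=\tht-\tht_0$ and $b=f-f_0$. We compare the centred likelihood
ratio with its linearization,
\[
  r_{\tht,f}=p_{\tht,f}/p_0-1,\qquad r^*_{\tht,f}=\tau^T\score+Ab.
\]
For a constant $C_0\geq1$, let $\scrC$ be the class of real functions
\[
  r(w)=\frac{\phi(w)}{p_0(w)}\sum_\alpha c_\alpha\frac{w^\alpha}{\alpha!},
  \qquad |c_\alpha|\leq C_0^{|\alpha|+1},\quad P_0r=0.
\]
This class is convex and contains $0$. By (\ref{eq:dens}) we can fix $C_0$
so that, for all densities $f$, the class contains $r_{\tht,f}$ and
$r_{\tht,f}-r^*_{\tht,f}$ for $\tht\in\Theta$, and $r^*_{\tht,f}$ for
$|\tau|\leq1$. Define
\[
  \Lambda_n(r)=n\PP_n\log(1+r),\qquad
  \Lambda_n^*(r)=n\PP_nr-\tfrac12n\|r\|^2,\qquad
  \ep_n=n^{-1/2}(\log n)^2.
\]

\subsection{Quadratic expansion of the likelihood}

As in Ghosal and van~der~Vaart (2001) \cite{Ghosal01}, we use the fact
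that normal mixtures lie very close to a space of small dimension.

\begin{lemma}\label{lem:quad}
{\rm (Quadratic expansion)}\\
The following statements hold uniformly in $r\in\scrC$.
\begin{itemize}
\item[(i)] $|n\PP_nr|\leq O_P(\log n)\sqrt n\,\|r\|+o_P(1)$, and
  $\|r\|_q\leq n^{o(1)}\|r\|+O(n^{-9})$ for fixed $q\geq2$.
\item[(ii)] If $\|r\|\leq n^{-2/5}$, then
  $\Lambda_n(r)=\Lambda_n^*(r)+o_P(1)$.
\item[(iii)] With probability tending to one, $\|r\|\geq\ep_n$ implies that
  $\Lambda_n^*(r)\leq-\frac14(\log n)^4$ and, if $r>-1$, that
  $\Lambda_n(r)\leq-\frac14(\log n)^4$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D=\lceil30\log n/\log\log n\rceil$ and
$E_n=\{P\phi/p_0:\deg P\leq D\}$. For $e=P\phi/p_0\in E_n$,
(\ref{eq:env}) and (\ref{eq:hyper}) give
\[
  \|e\|_q\leq C\|P\|_{L_{2q}(\phi)}\leq C^D\|P\|_{L_1(\phi)}
  =C^DP_0|e|\leq n^{o(1)}\|e\|.
\]
Let ${\bf e}$ be a vector of orthonormal basis functions of $E_n$. It has at
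most $(D+1)^2$ entries, so $\|{\bf e}\|_q\leq n^{o(1)}$. Truncating the
series for $r$ at degree $D$ gives an $e\in E_n$ with
\begin{equation}
  \label{eq:rem}
  |r-e|(w)\leq R_n(w):=e^{C(1+|w|)}\frac{(C|w|)^{D+1}}{(D+1)!},\qquad
  \|R_n\|_q\leq C_q^DD^{-D/2}\leq n^{-10},
\end{equation}
for large $n$. In particular $\|e\|\leq\|r\|+n^{-10}$, and the bound on
$\|r\|_q$ follows. Since $P_0r=0$,
\[
  |n\PP_nr|\leq n\|e\|\,|(\PP_n-P_0){\bf e}|+n(\PP_n+P_0)R_n.
\]
The second moment of $\sqrt n\,|(\PP_n-P_0){\bf e}|$ is at most $(D+1)^2$,
which proves {\it (i)}.

If $\|r\|\leq n^{-2/5}$, then $|r|\leq2n^{-2/5}|{\bf e}|+R_n$, so
$n\PP_n|r|^3=O_P(n^{-1/5+o(1)})$. Hence $\max_i|r(W_i)|=o_P(1)$ and
$\Lambda_n(r)=n\PP_nr-\frac12n\PP_nr^2+o_P(1)$. With the Frobenius norm,
\[
  n|(\PP_n-P_0)e^2|\leq n\|e\|^2\,|(\PP_n-P_0){\bf e}{\bf e}^T|
  =O_P(n^{-3/10+o(1)}).
\]
Moreover $|r^2-e^2|\leq R_n(2|{\bf e}|+R_n)$, which has expectation
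$o(1/n)$. This proves {\it (ii)}.

For $\|r\|=\ep_n$, assertion {\it (iii)} follows from {\it (i)} and
{\it (ii)}. It extends to larger $\|r\|$ because both functions are concave
along the segment from $0$ to $r$, which lies in $\scrC$, and vanish at $0$.
\end{proof}

\begin{lemma}\label{lem:mass}
{\rm (Prior mass)}\\
Let $O_n=\{(\tht,f):|\tau|\leq1/n,\ \sup|b|\leq\min f_0,\ \|Ab\|\leq1/n\}$.
For large $n$, its measure under $d\tht\,d\Gamma(f)$ is at least
$e^{-(\log n)^3}$. Uniformly over densities in $O_n$, both
$\Lambda_n(r_{\tht,f})$ and $\Lambda_n^*(r^*_{\tht,f})$ are $o_P(1)$.
\end{lemma}
\begin{proof}
Put $c_\alpha(b)=\int\gamma^\alpha e^{-|\gamma|^2/2}b$. If
$\sup|b|\leq\min f_0$, then (\ref{eq:rem}) gives
$\|Ab\|\leq C\max_{|\alpha|\leq D}|c_\alpha(b)|+n^{-10}$. For
$|\alpha|\leq D$, the variable $c_\alpha(\eta)$ is centred normal with
standard deviation at most $C^D\leq n$. So it lies in $[-n^{-2},n^{-2}]$
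with probability at least $n^{-4}$.

By the Cameron-Martin formula, translation by $f_0-1$ lowers the
probability of a symmetric set by a factor of at most
$\exp(\frac12\|f_0-1\|_\HH^2)$. By \v Sid\'ak's inequality \cite{Sidak67}, a
symmetric slab is positively correlated with any intersection of symmetric
slabs under a centred Gaussian law. The measure of $O_n$ is therefore at
least
\[
  c\,n^{-k}\,\Pr\bigl(\sup|\eta|\leq\min f_0\bigr)\,n^{-4(D+1)^2}
  \geq e^{-(\log n)^3}.
\]
On $O_n$ we have $\|r_{\tht,f}\|+\|r^*_{\tht,f}\|\leq C/n$, so the last
assertion follows from lemma~\ref{lem:quad}.
\end{proof}

Let $B_n$ be the set of pairs of a $\tht\in\Theta$ and a density $f$ with
$\|r_{\tht,f}\|\leq2\ep_n$. By lemmas~\ref{lem:quad}{\it (iii)}
and~\ref{lem:mass}, with probability tending to one,
\begin{equation}
  \label{eq:conc}
  \Pi(B_n^c\,|\,W_1,\ldots,W_n)\leq e^{-(\log n)^4/5}.
\end{equation}

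\subsection{Marginal rate and linearization}

Put $\tau_n=n^{-1/2}e^{2(\log n)^\kappa}$. Let $B_n^*$ be the set of
$(\tht,f)$ with $f$ a density, $|\tau|\leq\tau_n$ and
$\|r^*_{\tht,f}\|\leq\ep_n$.

\begin{lemma}\label{lem:lin}
{\rm (Linearization)}\\
Assume (\ref{eq:nb}). For large $n$ we have $B_n^*\subset B_n$ and, on $B_n$,
\begin{equation}
  \label{eq:lin}
  |\tau|\leq\tau_n,\qquad
  \|r_{\tht,f}-r^*_{\tht,f}\|\leq n^{-1/2}e^{-\sqrt{\log n}}.
\end{equation}
Moreover $\Lambda_n(r_{\tht,f})=\Lambda_n^*(r^*_{\tht,f})+o_P(1)$, uniformly
on $B_n$.
\end{lemma}
\begin{proof}
A Taylor expansion in $\tht$ shows that, for all densities $f$,
\begin{equation}
  \label{eq:taylor}
  \|r_{\tht,f}-r^*_{\tht,f}\|\leq|\tau|\,\|\dot Ab\|+C|\tau|^2.
\end{equation}
We first bound $\dot Ab$ on $B_n\cup B_n^*$. The law of $X$ does not depend
on $\tht$, so
\[
  \int_0^1z^ib(z)\,dz=P_0\bigl(r_{\tht,f}\He_i(X)\bigr)
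  =P_0\bigl(r^*_{\tht,f}\He_i(X)\bigr).
\]
By (\ref{eq:hermite}) this is at most $C^{i+1}\sqrt{i!}\,\ep_n$ in absolute
value. The kernel of $\dot A$, as a function of $z$ with values in
$L_2(P_0)^k$, is holomorphic near $[0,1]$. Its Chebyshev expansion,
truncated at degree $j$, has uniform error at most $Ce^{-cj}$ and monomial
coefficients of norm at most $C^j$. With
$j=\lfloor\log n/(2\log\log n)\rfloor$ we get
\begin{equation}
  \label{eq:inter}
  \|\dot Ab\|\leq Ce^{-cj}+C^j\sqrt{j!}\,\ep_n
  \leq e^{-c\log n/\log\log n}.
\end{equation}
Since $\kappa<1$, (\ref{eq:taylor}) and (\ref{eq:inter}) show that the first
inequality in (\ref{eq:lin}) implies the second on $B_n\cup B_n^*$. In
particular $B_n^*\subset B_n$.

Next, $\sup_{B_n}|\tau|\rightarrow0$. Indeed, let $(\tht,F)$ be a limit
point of a sequence chosen from the sets $B_n$, with weak convergence in the
second coordinate. Then $P_{\tht,F}=P_0$. So $\gamma_\tht(Z)$ has the same law
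under $F$ as $\gamma(Z)$ has under $f_0$, which forces $g_\tht=g$ and
$\tht=\tht_0$.

Now let $(\tht,f)\in B_n$ with $|\tau|\geq n^{-1/2}$, and take
$\delta=|\tau|/4$. By (\ref{eq:dual}) and (\ref{eq:nb}),
$|P_0(\psi_\delta r^*_{\tht,f})-\tau|\leq2\delta$. Hence
\[
  \tfrac12|\tau|\leq\|\psi_\delta\|
  \bigl(2\ep_n+|\tau|\,\|\dot Ab\|+C|\tau|^2\bigr).
\]
Here $\|\psi_\delta\|\leq\exp((\log(4/|\tau|))^\kappa)\leq e^{(\log n)^\kappa}$,
so $\|\psi_\delta\|\,\|\dot Ab\|$ and $\|\psi_\delta\|\,|\tau|$ tend to zero
uniformly. Thus $|\tau|\leq5\ep_ne^{(\log n)^\kappa}\leq\tau_n$.

Finally, lemma~\ref{lem:quad}{\it (ii)} replaces $\Lambda_n(r_{\tht,f})$ by
$\Lambda_n^*(r_{\tht,f})$. By lemma~\ref{lem:quad}{\it (i)} and
(\ref{eq:lin}), the latter differs from $\Lambda_n^*(r^*_{\tht,f})$ by
$O_P((\log n)^2e^{-\sqrt{\log n}})+o_P(1)$.
\end{proof}


\section{Posterior asymptotic normality}
\label{sec:pan}

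\begin{theorem}\label{thm:pan}
{\rm (Posterior asymptotic normality)}\\
Assume (\ref{eq:nb}). Then (\ref{eq:assert}) holds in $P_0$-probability and
the posterior mean $\bar\tht_n$ satisfies
\begin{equation}
  \label{eq:mean}
  (nI_n)^{1/2}(\bar\tht_n-\tht_0)=\Delta_n+o_P(1).
\end{equation}
\end{theorem}
\begin{proof}
Let $Q_n$ be the probability measure on $\RR^k\times(1+\BB)$ proportional to
\[
  \exp\bigl(\Lambda_n^*(r^*_{\tht,f})\bigr)\,d\tht\,d\Gamma(f).
\]
We compute $Q_n$, which also shows that it is well defined, and then
compare it with the posterior.

Write $f_0-1=\sum_j\eta_{0,j}v_j$ and $b=\sum_jb_jv_j$. Under $\Gamma$ the
$b_j$ are independent $N_{-\eta_{0,j},1}$ and the series converges in $\BB$.
We have
\[
  \Lambda_n^*(r^*_{\tht,f})=n\tau^T\PP_n\score-\tfrac12n\|\tau^T\score\|^2
  +\sum_j\Bigl(n\sigma_jb_j(\PP_ne_j-\tau^Ta_j)-\tfrac12n\sigma_j^2b_j^2\Bigr).
\]
Given $\tau$, the $b_j$ are therefore independent and normal under $Q_n$,
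with variances $d_j=d_j(n)$ and means
$d_j(n\sigma_j(\PP_ne_j-\tau^Ta_j)-\eta_{0,j})$. Integrating them out leaves
a density for $\tau$ proportional to
\[
  \exp\Bigl(n\tau^T\PP_ns_n+\tau^T\langle h_n,f_0-1\rangle_\HH
  -\tfrac12n\tau^TI_n\tau\Bigr).
\]
So $t=(nI_n)^{1/2}\tau$ is normal under $Q_n$, with covariance $\Id$ and mean
\begin{equation}
  \label{eq:Qmean}
  \Delta_n+\langle\bar h_n,f_0-1\rangle_\HH=\Delta_n+o(1),
\end{equation}
by lemma~\ref{lem:info}{\it (ii)}. Since $\Delta_n=O_P(1)$,
lemma~\ref{lem:info}{\it (i)} gives $Q_n(|\tau|>\tau_n)=o_P(1)$.

With i.i.d.\ standard normal $\zeta_j$, we can represent $b$ under $Q_n$ as
\[
  b=\sum_j\bigl(d_j^{1/2}\zeta_j+n\sigma_jd_j\PP_ne_j\bigr)v_j
    -\sum_jd_j\eta_{0,j}v_j-t^T\bar h_n.
\]
The $\PP_ne_j$ are centred and uncorrelated, with variance $1/n$. So the
expected squared $\BB$-norm of the first sum is at most
$2\sum_jd_j\|v_j\|_\BB^2$. This tends to zero by dominated convergence,
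because $\sum_j\|v_j\|^2_\BB={\rm E}\|\eta\|_\BB^2<\infty$. The second sum
tends to zero in $\HH$, and the last term is $o_P(1)$ in the uniform norm by
lemma~\ref{lem:info}{\it (ii)}. Since $\BB\subset C[0,1]$ continuously and
$\min f_0>0$, we find $Q_n(f\geq0)=1-o_P(1)$. By
lemmas~\ref{lem:quad}{\it (iii)} and~\ref{lem:mass},
\[
  Q_n\bigl(|\tau|\leq1,\ f\geq0,\ \|r^*_{\tht,f}\|>\ep_n\bigr)
  \leq Ce^{-(\log n)^4/4+(\log n)^3+o_P(1)},
\]
with probability tending to one. Hence $Q_n(B_n)\geq Q_n(B_n^*)=1-o_P(1)$.

By lemma~\ref{lem:lin} and continuity of the prior density of $\tht$, the
posterior and $Q_n$, both conditioned on $B_n$, have a density ratio that is
$1+o_P(1)$ uniformly. With (\ref{eq:conc}), their total variation distance
is $o_P(1)$ also without conditioning, and (\ref{eq:assert}) follows from
(\ref{eq:Qmean}).

For the mean, $|t|\leq C\sqrt n$ on $\Theta$, so by (\ref{eq:conc}) the set
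$B_n^c$ contributes $o_P(1)$ to the posterior mean of $t$. Its contribution
to the $Q_n$-mean is $o_P(1)$ by the Cauchy-Schwarz inequality. On $B_n$ we
use the density ratio again, and obtain (\ref{eq:mean}).
\end{proof}


\section{Main results}
\label{sec:main}

\subsection{Main theorem}

Optimality is formulated over the local neighbourhoods
\[
  \scrU_n(M)=\bigl\{(\tht,f):\ \tht\in\Theta,\ f\text{ a density},\
  \|f-f_0\|_\HH\leq M,\ \sqrt n\,\|p_{\tht,f}/p_0-1\|\leq M\bigr\}.
\]
A loss function $\ell:\RR^k\rightarrow[0,\infty)$ is called subconvex if its
sublevel sets are closed, convex and symmetric.

\begin{theorem}\label{thm:main}
{\rm (Bernstein-von~Mises without Fisher information)}\\
Let the model and prior assumptions of subsection~\ref{sub:model} hold.
Suppose that $g_{\tht_0}$ is a finite composition of entire functions of
finite order, or that $\effFI$ is non-singular, or more generally that
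(\ref{eq:nb}) holds. Then $I_n\downarrow\effFI$ and, for some $\kappa<1$ and
large $n$, $I_n\geq e^{-2(\log n)^\kappa}\Id$. There is a set $\scrN$ of
logarithmic density one, equal to ${\mathbb N}$ if $\effFI$ is non-singular,
such that the following hold.
\begin{itemize}
\item[(i)] The marginal posterior satisfies (\ref{eq:assert}) in
  $P_0$-probability as $n\rightarrow\infty$.
\item[(ii)] For every estimator sequence $(T_n)$ and every subconvex loss,
  \[
    \lim_{M\rightarrow\infty}\liminf_{n\rightarrow\infty}
    \sup_{(\tht,f)\in\scrU_n(M)}
    P^n_{\tht,f}\,\ell\bigl((nI_n)^{1/2}(T_n-\tht)\bigr)
    \geq\int\ell\,dN_{0,\Id}.
  \]
\item[(iii)] For every $M$ and all $(\tht_n,f_n)\in\scrU_n(M)$, the sequence
  $(nI_n)^{1/2}(\bar\tht_n-\tht_n)$ is tight under $P^n_{\tht_n,f_n}$. Along
  $\scrN$ it converges weakly to $N_{0,\Id}$.
\item[(iv)] For $a\neq0$ and $0<\alpha<1$, let $K_n$ be the interval between
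  the posterior $\alpha/2$- and $(1-\alpha/2)$-quantiles of $a^T\tht$. Then
  $\liminf_nP_0^n(a^T\tht_0\in K_n)\geq1-\alpha$. Along $\scrN$ the coverage
  converges to $1-\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
Condition (\ref{eq:nb}) holds by theorem~\ref{thm:nb}. Take $\scrN$ from
lemma~\ref{lem:info}. Assertion {\it (i)} is theorem~\ref{thm:pan}.

Fix $t\in\RR^k$. For large $n$, the function $f_{n,t}$ in
(\ref{eq:submodel}) is a density by lemma~\ref{lem:info}{\it (ii)}, and
\[
  r^*_{\tht_{n,t},f_{n,t}}=n^{-1/2}\,t^T\bar s_n\in\scrC.
\]
Lemma~\ref{lem:quad}{\it (i)} gives $\|\bar s_n\|_q\leq n^{o(1)}$ for every
$q$. By Lyapunov's theorem, $\Delta_n$ converges weakly to $N_{0,J}$ along
any subsequence on which $J_n\rightarrow J$. By lemma~\ref{lem:lin}, the point
$(\tht_{n,t},f_{n,t})$ lies in $\scrU_n(|t|+1)$ for large $n$ and has
log-likelihood ratio
\[
  t^T\Delta_n-\tfrac12t^TJ_nt+o_P(1).
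\]
Add to the data an independent observation from
$N_{(\Id-J_n)^{1/2}t,\,\Id}$. The enlarged experiments are locally
asymptotically normal in $t$, with information $\Id$. The local asymptotic
minimax theorem \cite[theorem~3.11.5]{vdVaart96} states that in such
experiments, for any estimators of $t$, the supremum over finite sets of the
lower limit of the maximal risk on that set is at least
$\int\ell\,dN_{0,\Id}$. Applied to $(nI_n)^{1/2}(T_n-\tht_0)$, this gives
{\it (ii)}.

For {\it (iii)}, write $P_n=P_{\tht_n,f_n}$ and $r_n=r_{\tht_n,f_n}$. Since
$P_0^n(dP_n^n/dP_0^n)^2\leq e^{M^2}$, the expansion (\ref{eq:mean}) also
holds under $P_n^n$. For every $\psi$ we have
$|(P_n-P_0)\psi|\leq Mn^{-1/2}\|\psi\|$. So under $P_n$ the vector $\bar s_n$
has covariance $J_n+o(1)$ and fourth moment at most $n^{o(1)}$. Thus
$\Delta_n-\sqrt nP_n\bar s_n$ is tight, and asymptotically $N_{0,\Id}$ along
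$\scrN$. By (\ref{eq:lin}) and (\ref{eq:ident}),
\[
  \sqrt nP_n\bar s_n=\sqrt nP_0(r_n\bar s_n)
  =(nI_n)^{1/2}(\tht_n-\tht_0)+\langle\bar h_n,f_n-f_0\rangle_\HH+o(1).
\]
The middle term is at most $M({\rm tr}(\Id-J_n))^{1/2}$ in norm. It is
bounded, and tends to zero along $\scrN$.

By {\it (i)}, the event $a^T\tht_0\in K_n$ has the form
\[
  -z_{\alpha/2}+o_P(1)\leq u_n^T\Delta_n\leq z_{\alpha/2}+o_P(1),
\]
where $z_{\alpha/2}$ is the upper standard normal quantile and $u_n$ is the
unit vector in the direction of $I_n^{-1/2}a$. Every weak limit point of
$u_n^T\Delta_n$ is centred normal with variance at most one, and the variance
equals one along $\scrN$. This proves {\it (iv)}.
\end{proof}

\subsection{Application in examples}

For polynomial and logistic curves, theorem~\ref{thm:main} is an efficient
Bernstein-von~Mises theorem at rate $n^{-1/2}$ along the full sequence.

For Gaussian peaks and probit curves the same is true when $\tht_2^2<2$. When
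$\tht_2^2>2$ we have $I_n\rightarrow0$, and by {\it (ii)} no estimator is
$\sqrt n$-consistent uniformly over the sets $\scrU_n(M)$ for all $M$. One and
the same prior gives valid credible intervals and the optimal local rate on
both sides of the threshold and at the threshold itself.

For Gompertz curves with an integrated Brownian prior, lemma~\ref{lem:gomp}
shows that the optimal local rate for every non-zero linear combination of
the parameters lies between
\[
  c\,n^{-1/2}\exp\bigl(\tfrac12(\log n)^{1/4}\bigr)
  \quad\text{and}\quad n^{-1/2}\exp\bigl((\log n)^\kappa\bigr).
\]
The loss relative to $n^{-1/2}$ exceeds every power of $\log n$ and is smaller
than every power of $n$.

We do not know whether the exceptional sample sizes in {\it (iii)} and
{\it (iv)} can be removed when $\effFI=0$. Dirichlet priors and unknown error
variances are not covered by the proofs.


\section{Proofs}
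\label{sec:proofs}

We use two classical results.
\begin{itemize}
\item {\em The Ohsawa-Takegoshi theorem} \cite{Ohsawa87}, for extension from a
  point and rescaled to the bidisc $\DD_S^2$. There is an absolute constant
  $C$ such that, if $\Psi$ is plurisubharmonic on $\DD_S^2$ and
  $\Psi(w_1)>-\infty$, then some holomorphic $v$ on $\DD_S^2$ satisfies
  $|v(w_1)|^2=e^{\Psi(w_1)}$ and $\int|v|^2e^{-\Psi}\leq CS^4$.
\item {\em Beurling's estimate} \cite[section~3.8]{Lawler05}. If a path joins
  $\overline\DD_r$ to $\partial\DD_R$, then planar Brownian motion started in
  $\overline\DD_r$ reaches $\partial\DD_R$ without meeting the path with
  probability at most $C(r/R)^{1/2}$.
\end{itemize}

The function $y-g(x)$ vanishes simply on the curve but may grow too fast to be
a transform $\hat\psi$. The next lemma replaces it by a bounded function on a
large bidisc which is tiny on the curve, while its derivative across the
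curve is much larger.

\begin{lemma}\label{lem:aux}
{\rm (Auxiliary function)}\\
Let $g$ be a finite composition of entire functions of finite order, and not a
polynomial. There is a $\kappa_1\in(0,1)$ such that the following holds for
all large $N$, with $S=\sqrt N$ and $L=N^{\kappa_1}$. There are a holomorphic
function $v$ with $|v|\leq C$ on $\DD_{S/2}^2$ and a point $z_0\in[0,1]$ such
that
\[
  \sup_{z\in[0,1]}|v(\gamma(z))|\leq e^{-N/3},\qquad
  |\partial_yv(\gamma(z_0))|\geq e^{-4L}.
\]
\end{lemma}
\begin{proof}
Composition with a polynomial, on either side, preserves finite order. So we
can write $g=g_1\circ\cdots\circ g_m$ with every $g_j$ transcendental and of
order less than some $\rho\geq2$. For $1\leq j\leq m$ put
$G_j=g_1\circ\cdots\circ g_j$ and $t_j=g_{j+1}\circ\cdots\circ g_m$, where
$t_m$ is the identity. Then $g=G_j\circ t_j$. Let $\ep=1/(m\rho+1)\leq1/3$,
$R=N^\ep$ and $\kappa_1=1-\ep/5$.

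{\it Step 1: a domain with few sheets.}
Let $\Omega$ be the component containing $0$ of
\[
  \bigl\{\xi\in\CC:\ |g(\xi)|<S,\ |t_j(\xi)|<R\text{ for }1\leq j\leq m\bigr\}.
\]
For large $N$ we have $\DD_6\subset\Omega\subset\DD_R$. By the maximum
principle $\Omega$ is simply connected, hence regular for the Dirichlet
problem. Let $\omega$ be its harmonic measure at $0$, and let
\[
  G(\xi)=\int\log|\xi-\zeta|\,d\omega(\zeta)-\log|\xi|.
\]
This is the Green function with pole $0$, extended by zero outside $\Omega$.
It satisfies $G\geq1$ on $\DD_2$. Put $E=\{\zeta\in\partial\Omega:|g(\zeta)|<S\}$.
We claim that, counting multiplicities,
\begin{equation}
  \label{eq:two}
  \#\{\xi\in\Omega:g(\xi)=y\}\leq CR^{m\rho}\quad(|y|\leq R),
  \qquad\omega(E)\leq CR^{-1/4}.
\end{equation}

Fix two points at which $g_j$ takes different values. For every $y$ we have
$|g_j-y|\geq c$ at one of them. Jensen's formula centred at that point shows
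that, for $|y|\leq R$, the equation $g_j=y$ has at most $CR^\rho$ solutions in
$\DD_R$. Applying this to $g_1,\ldots,g_m$ in turn gives the first claim.

As $G_j$ is transcendental, its maximum modulus on the circle of radius
$R^{1/2}$ exceeds $S$ for large $N$. Every component of $\{|G_j|>S\}$ is
unbounded, so this set contains a path from that circle to $\partial\DD_R$.
Suppose that Brownian motion started at $0$ leaves $\Omega$ through $E$. Then
for some $j$ its image under $t_j$ reaches $\partial\DD_R$ without meeting
this path. That image is a time-changed Brownian motion started at $t_j(0)$,
so Beurling's estimate gives the second claim.

{\it Step 2: a plurisubharmonic weight.}
For $x,y,\xi\in\DD_S$ define
\[
  q(x,\xi)=\max\Bigl\{\log\frac{|x-\xi|}{2S},\,-NG(\xi)\Bigr\},\qquad
  V(y)=N\int_E\log\frac{|y-g(\zeta)|}{2S}\,d\omega(\zeta),
\]
and, with solutions counted according to multiplicity,
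\[
  \Psi(x,y)=V(y)+\sum_{\xi\in\Omega:\,g(\xi)=y}q(x,\xi).
\]
Every term is non-positive, and $q(x,\xi)=0$ for $\xi\notin\Omega$. We show
that $\Psi$ is plurisubharmonic on $\DD_S^2$.

The function $p(\xi)=N\int\log|\xi-\zeta|\,d\omega(\zeta)$ is continuous and
subharmonic, and
\[
  q(x,\xi)+p(\xi)=\max\Bigl\{\log\frac{|x-\xi|}{2S}+p(\xi),\,N\log|\xi|\Bigr\}
\]
is plurisubharmonic. Let $O\subset\DD_S$ be a small disc about a given point,
and let $U$ be the union of the components of $g^{-1}(O)$ that meet
$\overline\Omega$. If $O$ is small enough, these are finitely many small
neighbourhoods of points of $\overline\Omega$, so $U\subset\DD_S$ and
$g:U\rightarrow O$ is proper. On $\DD_S\times O$,
\[
  \Psi(x,y)=\sum_{\xi\in U:\,g(\xi)=y}\bigl(q(x,\xi)+p(\xi)\bigr)
  +\Bigl(V(y)-\sum_{\xi\in U:\,g(\xi)=y}p(\xi)\Bigr).
\]
Summation over the fibres of a finite proper holomorphic map preserves
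plurisubharmonicity, which takes care of the first sum. The two functions in
the last bracket are subharmonic on $O$. They have the same Riesz measure
there, namely the image under $g$ of $N\omega$ restricted to
$\partial\Omega\cap U=E\cap g^{-1}(O)$. Their difference is therefore
harmonic.

{\it Step 3: the weight near the curve.}
If $\xi\in\DD_2$ and $|x'|<e^{-N}$, we keep only the term belonging to $\xi$
and find
\begin{equation}
  \label{eq:tube}
  \Psi(\xi+x',g(\xi))\leq-N.
\end{equation}
For a lower bound, fix a non-degenerate compact interval $K\subset[0,1]$ on
which $g'\neq0$. Then $\int_K\log|g(z)-y|\,dz\geq-C$ for all $y\in\CC$. By
averaging, some $z_0\in K$ has $V(g(z_0))\geq-CN\omega(E)\log S$. The point
$z_0$ is a simple solution of $g(\xi)=g(z_0)$, and all other solutions are at
distance at least $c$ from it, uniformly in $z_0\in K$. Put
$w_1=(z_0+e^{-4L},g(z_0))$. By (\ref{eq:two}), for large $N$,
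\begin{equation}
  \label{eq:point}
  \Psi(w_1)\geq-4L-C\bigl(R^{m\rho}+NR^{-1/4}\bigr)\log S\geq-5L.
\end{equation}

{\it Step 4: the function $v$.}
Apply the Ohsawa-Takegoshi theorem to $3\Psi$ at $w_1$. By (\ref{eq:point}),
we obtain a holomorphic $v$ with
\[
  |v(w_1)|\geq e^{-15L/2},\qquad\int_{\DD_S^2}|v|^2e^{-3\Psi}\leq CS^4.
\]
Since $\Psi\leq0$, the mean value inequality gives $|v|\leq C$ on
$\DD_{S/2}^2$.

The map $(\xi,x')\mapsto(\xi+x',g(\xi))$ has real Jacobian $|g'(\xi)|^2$ and
bounded multiplicity for $\xi\in\DD_2$. The mean value inequality in $x'$ and
(\ref{eq:tube}) give
\[
  \pi e^{-2N}\int_{\DD_2}|(v\circ\gamma)\,g'|^2
  \leq\int_{\DD_2}\int_{|x'|<e^{-N}}|v(\xi+x',g(\xi))|^2\,|g'(\xi)|^2
  \leq CS^4e^{-3N}.
\]
Hence $|(v\circ\gamma)\,g'|\leq CS^2e^{-N/2}$ on $\DD_{7/4}$. Choose a circle
about $0$ with radius in $(3/2,7/4)$ on which $g'$ has no zeros, and apply the
maximum principle and Cauchy's estimate. This shows that $v\circ\gamma$ and its
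derivative are bounded by $e^{-N/3}$ on $[0,1]$.

Taylor's formula in $x$ now gives
\[
  e^{-4L}\,|\partial_xv(\gamma(z_0))|\geq e^{-15L/2}-e^{-N/3}-Ce^{-8L},
\]
so $|\partial_xv(\gamma(z_0))|\geq\frac12e^{-7L/2}$. As
$(v\circ\gamma)'=\partial_xv\circ\gamma+g'\,\partial_yv\circ\gamma$, we conclude
that $|\partial_yv(\gamma(z_0))|\geq e^{-4L}$ for large $N$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:nb}]
If $\effFI$ is non-singular, take $\psi_\delta=\effFI^{-1}\effscore$. By
theorem~\ref{thm:info} this covers polynomial $g$. Otherwise apply
lemma~\ref{lem:aux} with $N=4\log(1/\delta)$, and put
$\chi=\partial_yv\circ\gamma$.

On $[0,1]$ we have $|\chi|+|\chi'|\leq C$, so $|\chi|\geq\frac12e^{-4L}$ on an
interval of length $ce^{-4L}$. By analyticity, linear independence and
compactness, there is an $i_0$ such that
$\sum_{i\leq i_0}|a^T\dot g^{(i)}(z)|\geq c$ for all $z\in[0,1]$ and all unit
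vectors $a$. By Taylor's formula, the integral of $(a^T\dot g)^2$ over any
subinterval of small length $h$ is then at least $ch^{2i_0+1}$. Consequently,
for some constant $C_1$,
\begin{equation}
  \label{eq:gram}
  \int_0^1|\chi|^2\,\dot g\dot g^Tf_0\geq e^{-C_1L}\,\Id.
\end{equation}

Since $\dot g$ is analytic, there is an $\RR^k$-valued polynomial $P$ of degree
at most $CL$ with $|P-\dot g|\leq e^{-2C_1L}$ on $[0,1]$. On $\DD_S$ it is
bounded by $(CS)^{CL}$. Define the holomorphic function
\[
  u(w)=v(w)\,\overline{\partial_yv(\bar w)}\,P(x)=\sum_\alpha c_\alpha w^\alpha.
\]
It is bounded by $e^{CL\log N}$ on $\DD_{S/4}^2$, so
$|c_\alpha|\leq e^{CL\log N}(4/S)^{|\alpha|}$. On $[0,1]$,
\begin{equation}
  \label{eq:oncurve}
  u\circ\gamma=O(e^{-N/3}),\qquad
  \partial_yu\circ\gamma=|\chi|^2P+O(e^{-N/3}).
\end{equation}
Put $\psi=\sum_{|\alpha|\leq N/48}({\rm Re}\,c_\alpha)\He_\alpha$. On the graph,
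the terms with $|\alpha|>N/48$ contribute at most
$e^{CL\log N}(C/S)^{N/48}\leq e^{-N}$ to $u$ and to $\partial_yu$. So
(\ref{eq:oncurve}) also holds with $\hat\psi$ in place of $u$. By
(\ref{eq:hermite}) with $q=4$,
\[
  \|\psi\|\leq e^{CL\log N}\sum_{|\alpha|\leq N/48}
  \bigl(48|\alpha|/N\bigr)^{|\alpha|/2}\leq e^{CL\log N}.
\]
By (\ref{eq:dual}), the matrix $\Sigma=P_0\psi\score^T$ differs from the
left-hand side of (\ref{eq:gram}) by $O(e^{-2C_1L})$. So it has an inverse of
norm at most $2e^{C_1L}$. The function $\psi_\delta=\Sigma^{-1}\psi$ satisfies
$P_0\psi_\delta\score^T=\Id$,
$|\hat\psi_\delta\circ\gamma|\leq e^{-N/4}=\delta$ and
$\|\psi_\delta\|\leq e^{CL\log N}$. This is (\ref{eq:nb}), for any
$\kappa\in(\kappa_1,1)$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:gomp}]
Fix a unit vector $a$, let $u$ be the transform of $a^Ts_n$, and put
$U=u\circ\gamma$. All bounds below are uniform in $a$. By (\ref{eq:growth}),
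$|u(w)|\leq Ce^{|w|^2}$, so each derivative of $U$ is bounded on $[0,1]$,
uniformly in $n$. Hence $b=U-\int_0^1U$ is bounded in $\HH$. By (\ref{eq:dual})
and (\ref{eq:ident}),
\[
  \int_0^1b^2=n^{-1}\langle a^Th_n,b\rangle_\HH\leq Cn^{-1/2}.
\]
Since also $\int Uf_0=0$, interpolation with the bounded derivatives gives
$|U|+|U'|\leq Cn^{-c}$ on $[0,1]$.

Write $\tht_0=(\tht_1,\tht_2,\tht_3)$ and parametrize the curve by
$t=\tht_2e^{-\tht_3x}$, with $x(t)=-\tht_3^{-1}\log(t/\tht_2)$ the principal
branch. Then $[0,1]$ corresponds to a segment $K\subset(0,\infty)$. On the
half-plane ${\rm Re}\,t>\frac12\min K$, the function
$e^{-\sqrt t}\,u(x(t),\tht_1e^{-t})$ is holomorphic and bounded by $C$. On $K$
it is bounded by $Cn^{-c}$. For $t\in K$, the harmonic measure of $K$ at
$t+2\pi ij$ in the slit half-plane is at least $c/(1+j^2)$, by comparison with
the Green function of the half-plane.

Let $m=\lceil(\log n)^{1/4}\rceil$. Fix $z=x(t)\in[0,1]$ and put
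$x_j=x(t+2\pi ij)$, so that $g(x_j)=g(z)$. The two-constants theorem gives
\[
  |u(x_j,g(z))|\leq e^{-c\sqrt{\log n}},\qquad0\leq j\leq m.
\]
The points $x_j$ have modulus at most $C\log m$ and mutual distances at least
$c/m$. Interpolate $u(\cdot,g(z))$ at these points, and bound the remainder by
Hermite's contour integral over the circle of radius $\sqrt m$. For $|x|\leq2$
and large $n$,
\[
  |u(x,g(z))|\leq(m+1)(Cm\log m)^me^{-c\sqrt{\log n}}
  +Ce^m\Bigl(\frac{C\log m}{\sqrt m}\Bigr)^{m+1}\leq e^{-m}.
\]
Hence $|\partial_xu\circ\gamma|\leq e^{-m}$ on $[0,1]$. Since $|U'|\leq Cn^{-c}$
and $g'\geq c$ there, also $|\partial_yu\circ\gamma|\leq Ce^{-m}$. By
(\ref{eq:ident}) and (\ref{eq:dual}),
\[
  a^TI_na=\int_0^1(\partial_yu\circ\gamma)\,a^T\dot g\,f_0\leq Ce^{-m}.\qedhere
\]
\end{proof}


\end{document}
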